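# An Acute Angle Theorem and Exact Stability Constants for Stochastic Multiobjective Problems with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** A change of probability measure may perturb a complementarity system by a function that is uniformly small but has a large derivative. We ask whether regular solutions survive, and at what cost in the stability constant. We prove an acute angle theorem for the complementarity set of an arbitrary closed convex cone. For continuously differentiable systems with any number of unknowns, it gives an explicit radius of solvability. It also shows that a local stability constant, whose finiteness is weaker than metric regularity, is the same for continuous as for constant perturbations. We apply this to stochastic multiobjective optimization problems with complementarity constraints (SMOPCC) over a compact convex set. Metric regularity of the constraints at the true measure makes the feasible set Lipschitz at that measure, with any constant above the regularity modulus. If the true expectations are $C^2$ and the convex set is $C^2$-cone reducible, metrically regular M-stationary points are approximated at a linear rate by S-stationary points of the perturbed problems. Under light-tail and Hölder conditions, two-sided exponential bounds follow for the sample average approximation (SAA).

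**Key words:** *SMOPCC, metric regularity, continuous perturbations, Brouwer degree, stationary points.*

**Mathematics Subject Classification:** *90C15, 90C29, 90C31, 90C33.*

## 1 Introduction

Probability distributions in decision models are rarely known exactly. A basic task of stochastic programming is therefore to compare a problem with the one obtained from a nearby distribution. Liu and Liang [13] made this comparison for the SMOPCC

$$\begin{array}{ll}\min & f_P(z)\\ \text{s.t.} & z\in Z,\quad 0\le G_P(z)\perp H_P(z)\ge 0.\end{array}\tag{1.1}$$

Here $Z\subset\mathbb R^n$ is nonempty, compact and convex, $f_P(z):=\mathbb E_P[f(z,\xi)]\in\mathbb R^s$, and $G_P(z),H_P(z)\in\mathbb R^m$ are defined in the same way. The integrands are continuously differentiable in $z$. See [12] for stationarity conditions and applications.

Two hypotheses in [13] concern the perturbed measures $Q$ themselves. For the feasible sets, an error bound is assumed uniformly over all $Q$ near $P$. For the stationary points, the perturbed problems are assumed to have some, as the general theory of [14] requires. Metric regularity is then used to show that perturbed stationary points are close to true ones.

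Our question is whether regularity at $P$ alone guarantees that the perturbed systems have solutions, and with which constant. The obstacle is that the distances in [13] bound only the values of the perturbation. The Lyusternik–Graves theorem and the Robinson stability results of [9] need control of its Lipschitz constant. For general mappings the answer is negative, for a topological reason (Remark 3.4).

Positive answers are known under additional structure.

- For *square* variational inequalities, metric regularity implies strong regularity, after which Brouwer's theorem applies. This was proved by Dontchev and Rockafellar [8] for polyhedral sets, and by Ma and Sun [15] for $C^2$-cone reducible sets by means of an index theorem. The constraints of (1.1) are underdetermined when $n>m$, and so is its stationarity system when $s>1$.
- For underdetermined systems, the results of [7, 17] assume that the inverse images are convex or satisfy a topological condition.
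- Clarke-type full rank conditions are used for Lipschitz equations in [1] and for complementarity constraints in [11]. For the latter they are stronger than metric regularity.

To our knowledge, the following results are new.

1. The acute angle theorem holds with the complementarity set of any closed convex cone as its target (Theorem 3.1). Only normals along one convex piece of this nonconvex set have to be tested. For $C^1$ systems this yields an explicit radius of solvability (Theorem 3.2).

2. For $C^1$ systems we determine the exact constant of stability along that piece, and show that it is the same for constant and for continuous perturbations (Theorem 3.3). It never exceeds the modulus of metric regularity and can be finite when that modulus is infinite. The sufficiency part extends to Lipschitz systems.

3. The uniform error bound of [13] is replaced by a constraint qualification at $P$ (Theorem 4.1). Existence of perturbed stationary points becomes a conclusion, provided that the true expectations have Lipschitz gradients, $Z$ is $C^2$-cone reducible and the linearized systems are metrically regular (Theorem 4.3). Under the sampling assumption of [13], SAA then converges in both directions (Theorem 5.2).

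Section 2 collects definitions. Section 3 treats general complementarity systems, Section 4 applies the results to SMOPCC, and Section 5 deals with empirical measures.

## 2 Preliminaries

Norms are Euclidean, $\mathcal B$ is the closed unit ball, $d(z,X)$ is the distance from $z$ to $X$, and $\mathbb H$ is the Hausdorff distance. The projection onto a closed convex set $X$ is $\Pi_X$, and its tangent cone is $T_X$. We write $\nabla g$ for the transposed Jacobian and $\partial g$ for Clarke's generalized Jacobian, which is not transposed.

The limiting normal cone of a closed set $\mathcal C$ is $\mathcal N_{\mathcal C}$. We call $\eta$ an *inner normal* of $\mathcal C$ at $w$ if $-\eta$ is a regular normal, that is,

$$\langle\eta,w'-w\rangle\ge-o(\|w'-w\|)\quad\text{for } w'\in\mathcal C.$$

A set-valued mapping $\Psi$ is *metrically regular* at $\bar z$ for $0\in\Psi(\bar z)$ if $d(z,\Psi^{-1}(e))\le\alpha\, d(e,\Psi(z))$ for all $(z,e)$ near $(\bar z,0)$. Its *modulus* is the infimum of such $\alpha$.

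### 2.1 Stationary points of SMOPCC

Let $\Delta$ be the unit simplex of $\mathbb R^s$, and put

$$\Gamma:=\{(a,b)\in\mathbb R^2_+:ab=0\},$$

$$\mathcal M:=\{(a,b,u,v):(a,b)\in\Gamma,\ au=bv=0,\ \text{and } uv=0\text{ or }u,v>0\}.$$

For $\chi=(z,\tau,u,v)$ define

$$\Phi_P(\chi):=\big(\nabla f_P(z)\tau-\nabla G_P(z)u-\nabla H_P(z)v,\ G_P(z),\ H_P(z)\big),$$

$$\mathcal R(\chi):=\mathcal N_Z(z)\times\{-(a,b):(a_i,b_i,u_i,v_i)\in\mathcal M,\ i=1,\dots,m\}.$$

We set $\mathcal R(\chi)=\emptyset$ unless $z\in Z$ and $\tau\in\Delta$.

The tuple $\chi$ is *M-stationary* if $0\in\Upsilon_P(\chi):=\Phi_P(\chi)+\mathcal R(\chi)$. It is *S-stationary* if, in addition, $u_i,v_i\ge0$ whenever $G_{P,i}(z)=H_{P,i}(z)=0$.

These are the notions of [12, 13]. We avoid the slack reformulation in [13, (3.5)]. One of its components is nonnegative for all admissible slacks, which prevents metric regularity on that domain.

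### 2.2 Complementarity systems

For a closed convex set $K\subset\mathbb R^k$, let $\mathcal G_K:=\{(x,y):x\in K,\ -y\in\mathcal N_K(x)\}$. If $K$ is a cone with dual cone $K^*$, then

$$\mathcal G_K=\{(x,y)\in K\times K^*:\langle x,y\rangle=0\}.$$

A *model set* $\mathcal D\subset\mathbb R^r$ and its *base* $\mathcal D^0$ are given by

$$\mathcal D=\mathcal G_K\times Y,\qquad \mathcal D^0=\{0\}\times K^*\times Y,$$

where $K\subset\mathbb R^k$ is any closed convex cone and $Y\subset\mathbb R^l$ is any nonempty closed convex set. Either factor may be absent.

**Definition 2.1.** A *chart* of a closed set $\mathcal C\subset\mathbb R^r$ at $\bar w\in\mathcal C$ is a $C^1$ diffeomorphism $\Theta$, defined on a neighborhood $V$ of $\bar w$, such that $\Theta(\mathcal C\cap V)=\mathcal D\cap\Theta(V)$ and $\Theta(\bar w)\in\mathcal D^0$ for some model set $\mathcal D$. Its *base* is $\mathcal C^0:=\Theta^{-1}(\mathcal D^0)$. Its *test cone* $\Lambda$ consists of all limits of inner normals of $\mathcal C$ at points of $\mathcal C^0$ tending to $\bar w$.

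Clearly $\Lambda\subset-\mathcal N_{\mathcal C}(\bar w)$. Products of charts are charts, after reordering the coordinates. We use two examples.

(C1) Let $\bar w=(\bar a,\bar b)\in\Gamma^m$ and $\{i:\bar a_i>0\}\subset I\subset\{i:\bar b_i=0\}$. Exchanging $a_i$ and $b_i$ for $i\in I$ is a chart of $\Gamma^m$ at $\bar w$. The bases of these finitely many charts cover a neighborhood of $\bar w$ in $\Gamma^m$.

(C2) Let $Z$ be $C^2$-cone reducible at $\bar z$ [2, Definition 3.135]. Then a $C^2$ diffeomorphism $\theta$ with $\theta(\bar z)=0$ maps $Z$ locally onto a closed convex cone [15, Lemma 2.8]. The lift $(z,y)\mapsto(\theta(z),\nabla\theta(z)^{-1}y)$ is a chart of $\mathcal G_Z$ at every $(\bar z,\bar y)\in\mathcal G_Z$. Such a lift is also used in [15]. Polyhedra, second-order cones and semidefinite cones are reducible at every point.

We study the system

$$z\in X,\qquad g(z)+e(z)\in\mathcal C,\tag{2.1}$$

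where $X\subset\mathbb R^n$ is closed and convex and $e$ is a perturbation. The next lemma is a form of the Mordukhovich criterion.

**Lemma 2.2.** *Let $g$ be $C^1$ near $\bar z\in X$, with Jacobian $J$ at $\bar z$ and $\bar w=g(\bar z)\in\mathcal C$. Let $L$ be the lineality space of $X$, and let $E\subset\mathbb R^r$ be a subspace with $E+JL=\mathbb R^r$. Put $\Psi(z):=\{e\in E:g(z)+e\in\mathcal C\}$ for $z\in X$, and $\Psi(z):=\emptyset$ otherwise. If $\Psi:\mathbb R^n\rightrightarrows E$ is metrically regular at $\bar z$ for $0$ with modulus $\alpha<\kappa$, then*

$$\|\Pi_E\eta\|<\kappa\, d(J^T\eta,\mathcal N_X(\bar z))\tag{2.2}$$

*for all nonzero $\eta\in-\mathcal N_{\mathcal C}(\bar w)$.*

*Proof.* The graph of $\Psi$ is the preimage of $(X\cap L^\perp)\times\mathcal C$ under the submersion $(z,e)\mapsto(\Pi_{L^\perp}z,g(z)+e)$. Hence $(\nu-J^T\eta,-\Pi_E\eta)$ is a limiting normal to it for every $\nu\in\mathcal N_X(\bar z)$ [16, 6.7 and 6.41]. By [16, Theorem 9.43],

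$$\|\Pi_E\eta\|\le\alpha\, d(J^T\eta,\mathcal N_X(\bar z)).$$

If this distance were zero, $\eta$ would be orthogonal to both $E$ and $JL$, so $\eta=0$. □

## 3 Solvability under Continuous Perturbations

The classical acute angle theorem says that a continuous map $\psi:\mathcal B\to\mathbb R^r$ with $\langle\eta,\psi(\eta)\rangle\ge0$ on the unit sphere has a zero. It is the case $\mathcal D=\{0\}$ of the following result.

**Theorem 3.1.** *Let $\mathcal D$ be a model set, $w^0\in\mathcal D^0$ and $0<\rho\le\infty$. Let $\Sigma$ be a closed subset of the unit sphere that contains all unit inner normals of $\mathcal D$ at points $w\in\mathcal D^0$ with $\|w-w^0\|<\rho$. Let $U$ be a nonempty compact convex subset of a Euclidean space, and let $\psi:U\to\mathbb R^r$ be continuous with $\|\psi-w^0\|<\rho$. If there is a continuous map $\zeta:\Sigma\to U$ such that*

$$\langle\eta,\psi(\zeta(\eta))-w^0\rangle\ge0\qquad\text{for all }\eta\in\Sigma,\tag{3.1}$$

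*then $\psi(z)\in\mathcal D$ for some $z\in U$.*

*Proof.* Extend $\zeta$ to a continuous map $\mathcal B\to U$, using Tietze's theorem and $\Pi_U$. Put $\varphi:=\psi\circ\zeta-w^0$ and write $w^0=(0,y^0,a^0)$. Fix $\rho'$ with $\max\|\varphi\|<\rho'<\rho$, and choose $c,t>0$ with

$$\max\|\varphi\|+c<\rho',\qquad t<\min\{c,\rho-\rho'\}.$$

We show that $\psi(U)$ comes within distance $c$ of $\mathcal D$. Since $c$ can be arbitrarily small and $\psi(U)$ is compact, this suffices.

*Step 1: a family of points and normals.* For $(\alpha,\beta,\gamma)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^l$ define

$$\begin{aligned}x&=\Pi_K(\alpha), & y&=x-\alpha,\\ q&=\Pi_K(\beta-y/t), & p&=\beta-q,\\ a&=\Pi_Y(\gamma), & b&=(a-\gamma)/c.\end{aligned}$$

Put $w=(x,y,a)$, $\eta=(p,q,b)$ and $y'=y-tp$. These depend continuously on $(\alpha,\beta,\gamma)$. By Moreau's decomposition and the projection theorem,

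$$(x,y)\in\mathcal G_K,\qquad(q,y')\in\mathcal G_K,\qquad-b\in\mathcal N_Y(a).$$

In particular, $w\in\mathcal D$.

The vector $\eta$ is an inner normal of $\mathcal D$ at the base point $(0,y',a)$, which in general differs from $w$. Indeed, for $(x'',y'',a'')\in\mathcal D$,

$$\begin{aligned}\langle\eta,(x'',y''-y',a''-a)\rangle&\ge\langle p,x''\rangle=t^{-1}\langle y-y',x''\rangle\\&\ge-t^{-1}\langle y',x''\rangle=t^{-1}\langle y''-y',x''\rangle,\end{aligned}$$

and the last term is of second order.

Next we have

$$\langle p,x\rangle=-t^{-1}\langle y',x\rangle\le0,\qquad\langle q,y\rangle=t\langle q,p\rangle,\qquad\langle q,y^0\rangle\ge0.$$

With $\tilde y:=y-y^0$, it follows that

$$\langle p,x\rangle+\langle q,\tilde y\rangle\le t\langle p,q\rangle\le\tfrac t4\|p+q\|^2.\tag{3.2}$$

Since also $\langle b,a-a^0\rangle\le0$,

$$\langle\eta,w-w^0\rangle\le\tfrac t2\|\eta\|^2.\tag{3.3}$$

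*Step 2: an a priori bound.* The set

$$\Omega:=\{(\alpha,\beta,\gamma):\|w-w^0\|<\rho',\ \|\eta\|<1\}$$

is open. It is bounded because $\alpha=x-y$, $\beta=p+q$ and $\gamma=a-cb$. It contains the point $o:=(-y^0,0,a^0)$, at which $w=w^0$ and $\eta=0$. On its closure consider

$$F_\lambda:=w-w^0-\lambda\varphi(\eta)-c\eta,\qquad0\le\lambda\le1.$$

At a zero of $F_\lambda$ we have $\|w-w^0\|<\rho'$. A zero on the boundary of $\Omega$ must therefore have $\|\eta\|=1$. The point $(0,y',a)$ is then within $\rho'+t<\rho$ of $w^0$, so $\eta\in\Sigma$ by Step 1. Now (3.1) gives $\langle\eta,w-w^0\rangle\ge c>t$, contradicting (3.3). Hence $\deg(F_1,\Omega,0)=\deg(F_0,\Omega,0)$.

*Step 3: the degree.* We have $F_0=(x-cp,\ \tilde y-cq,\ \gamma-a^0)$. For $0\le\lambda\le1$ let

$$B_\lambda:=\big(x-\tilde y-\lambda c(p-q),\ \ c(p+q)-\lambda(x+\tilde y),\ \ \gamma-a^0\big).$$

The map $B_1$ is $F_0$ followed by an invertible linear map. The map $B_0=(\alpha+y^0,c\beta,\gamma-a^0)$ is an affine bijection that vanishes at $o$.

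At a zero of $B_\lambda$ with $\lambda>0$,

$$\begin{aligned}2\big(\langle p,x\rangle+\langle q,\tilde y\rangle\big)&=\langle p-q,x-\tilde y\rangle+\langle p+q,x+\tilde y\rangle\\&=\lambda c\|p-q\|^2+\tfrac c\lambda\|p+q\|^2.\end{aligned}$$

Since $t<c$, (3.2) forces $p=q=0$. Then $x-\tilde y=0$, so the zero is $o$. Homotopy invariance of the degree [6, Chapter 1] gives $\deg(F_0,\Omega,0)=\pm1$.

Thus $F_1$ has a zero in $\Omega$. At this zero, $\psi(\zeta(\eta))+c\eta=w\in\mathcal D$ and $\|\eta\|<1$. □

Our first consequence is not asymptotic, and it allows the Jacobian to vary freely subject to one inequality.

**Theorem 3.2.** *Let $\mathcal D$ be a model set, $z^0\in X$, $R,\kappa>0$ and $U:=X\cap(z^0+R\mathcal B)$. Let $g$ be $C^1$ near $U$, and suppose that*

$$\|\eta\|\le\kappa\, d(\nabla g(z)\eta,\mathcal N_X(z))\tag{3.4}$$

*for all $z\in U$ and all inner normals $\eta$ of $\mathcal D$ at points of $\mathcal D^0$. If $w^0\in\mathcal D^0$ and $e:U\to\mathbb R^r$ is continuous with*

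$$\|g(z^0)+e(z)-w^0\|\le R/\kappa\qquad\text{for all }z\in U,$$

*then $g(z)+e(z)\in\mathcal D$ for some $z\in U$.*

*Proof.* Let $\Sigma$ be the closure of the set of unit inner normals in question. Inequality (3.4) extends to $\Sigma$. Fix $0<\theta<1/(2\kappa)$. Choose an integer $N$ such that, with $\lambda=R/N$,

$$\|\nabla g(z)-\nabla g(z')\|\le\theta\quad\text{whenever } z,z'\in U,\ \|z-z'\|\le\lambda.$$

For $\eta\in\Sigma$ put $z_0=z^0$. For $j<N$ let $v_j=\nabla g(z_j)\eta$, and let $z_{j+1}$ maximize $\langle v_j,\cdot\rangle$ over $X\cap(z_j+\lambda\mathcal B)$, which is a subset of $U$. The optimality condition reads

$$v_j=\nu+\mu(z_{j+1}-z_j),\qquad\nu\in\mathcal N_X(z_{j+1}),\quad\mu\ge0,$$

with $\mu=0$ unless $\|z_{j+1}-z_j\|=\lambda$. By (3.4),

$$\mu\|z_{j+1}-z_j\|\ge1/\kappa-\theta>0.$$

Every maximizer therefore lies on the sphere of radius $\lambda$ about $z_j$, so the maximizer is unique. By Berge's theorem and induction, $\zeta(\eta):=z_N$ is continuous in $\eta$.

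Since $\langle\nu,z_{j+1}-z_j\rangle\ge0$, we have $\langle v_j,z_{j+1}-z_j\rangle\ge\lambda(1/\kappa-\theta)$. The mean value theorem and summation over $j$ give

$$\langle\eta,g(\zeta(\eta))-g(z^0)\rangle\ge R(1/\kappa-2\theta).$$

Thus Theorem 3.1 applies, with $\rho=\infty$, to

$$\psi(z)=w^0+g(z)-g(z^0)+(1-2\theta\kappa)\big(g(z^0)+e(z)-w^0\big).$$

Let $\theta\to0$ and use the compactness of $U$. □

We turn to the local theory. Fix $\bar z\in X$, a chart of $\mathcal C$ at $\bar w=g(\bar z)$, and a subspace $E\subset\mathbb R^r$. We call the system *$\kappa$-stable* if there is $\delta>0$ with the following property.

> Let $z\in X$ and $w^0\in\mathcal C^0$ be within $\delta$ of $\bar z$ and $\bar w$, respectively, and let $0<\epsilon\le\delta$. Let $e$ be continuous on $U:=X\cap(z+\kappa\epsilon\mathcal B)$, with $g(z)+e(z')-w^0\in E\cap\epsilon\mathcal B$ for all $z'\in U$. Then (2.1) has a solution in $U$.

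**Theorem 3.3.** *Let $\Lambda$ be the test cone of the chart.*

(i) *Suppose that $g$ is Lipschitz near $\bar z$ and that (2.2) holds for all $J\in\partial g(\bar z)$ and all nonzero $\eta\in\Lambda$. Then the system is $\kappa$-stable.*

(ii) *Suppose that $g$ is $C^1$ near $\bar z$ and $E=\mathbb R^r$. Then the infimum of those $\kappa$ for which the system is $\kappa$-stable equals*

$$\kappa^0:=\sup\{\|\eta\|:\eta\in\Lambda,\ d(\nabla g(\bar z)\eta,\mathcal N_X(\bar z))\le1\}.$$

*The infimum is unchanged if only constant perturbations $e$ are admitted.*

*Proof.* *Part (i).* Put $A=\nabla\Theta(\bar w)$ and $\Sigma_0=\{\eta:\|\eta\|=1,\ A\eta\in\Lambda\}$. By the transformation rule for regular normals, the compact set $\Sigma_0$ consists of the limits of unit inner normals of $\mathcal D$ at base points tending to $\Theta(\bar w)$. The function

$$\pi(\eta,h):=\min_{J\in\partial g(\bar z)}\langle A\eta,Jh\rangle-\|\Pi_EA\eta\|$$

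is continuous, and concave in $h$.

Recall that $d(v,\mathcal N_X(\bar z))=\max\{\langle v,h\rangle:h\in T_X(\bar z)\cap\mathcal B\}$. By (2.2) and the minimax theorem, each $\eta\in\Sigma_0$ admits $h\in T_X(\bar z)\cap\kappa\mathcal B$ with $\pi(\eta,h)>0$. By continuity we may take $\|h\|<\kappa$ and $h\in\mathbb R_+(X-\bar z)$.

Compactness and a partition of unity now provide finitely many such vectors $h^j$, a compact neighborhood $\Sigma$ of $\Sigma_0$ in the sphere, a number $c>0$ and a continuous map $h:\Sigma\to\operatorname{conv}\{h^j\}$ with

$$\pi(\eta,h(\eta))\ge c\qquad\text{on }\Sigma.$$

Choose $\rho>0$ such that $\Sigma$ contains all unit inner normals of $\mathcal D$ at base points within $2\rho$ of $\Theta(\bar w)$. Choose $\mu>0$ such that $\bar z+h^j/\mu\in X$ for all $j$.

Let $z,w^0,\epsilon,e$ be as in the definition of stability, and put

$$\zeta(\eta):=(1-\epsilon\mu)z+\epsilon\mu\big(\bar z+h(\eta)/\mu\big)=z+\epsilon\big(h(\eta)+\mu(\bar z-z)\big).$$

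For small $\delta$, $\zeta$ maps $\Sigma$ into $U$. Moreover, $\|g+e-w^0\|\le(\ell\kappa+1)\epsilon$ on $U$, where $\ell$ is a Lipschitz constant of $g$. Hence, for small $\delta$, the map $\psi:=\Theta\circ(g+e)$ is defined on $U$, and both $\|\psi-\Theta(w^0)\|$ and $\|\Theta(w^0)-\Theta(\bar w)\|$ are less than $\rho$.

Let $o(1)$ denote terms that tend to zero with $\delta$, uniformly in the other data. The mean value theorem and the upper semi-continuity of $\partial g$ [4, Propositions 2.6.5 and 2.6.2] give

$$g(\zeta(\eta))-g(z)=\epsilon\big(J_\eta h(\eta)+o(1)\big)\quad\text{for some }J_\eta\in\partial g(\bar z).$$

Since $g(z)+e(\zeta(\eta))-w^0\in E\cap\epsilon\mathcal B$, we obtain

$$\langle\eta,\psi(\zeta(\eta))-\Theta(w^0)\rangle\ge\epsilon\big(\pi(\eta,h(\eta))-o(1)\big)\ge0$$

for small $\delta$. Theorem 3.1 yields a solution in $U$.

*Part (ii).* By (i), the system is $\kappa$-stable for every $\kappa>\kappa^0$. Conversely, suppose that it is $\kappa$-stable for constant perturbations. Let $\eta$ be a unit inner normal of $\mathcal C$ at a point $w^0\in\mathcal C^0$ within $\delta$ of $\bar w$. Take $z=\bar z$ and $e\equiv w^0-\bar w-\epsilon\eta$.

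There are solutions $\bar z+\epsilon h_\epsilon$ with $\|h_\epsilon\|\le\kappa$. Along a sequence $\epsilon\to0$ we have $h_\epsilon\to h\in T_X(\bar z)$ and

$$w^0+\epsilon\big(\nabla g(\bar z)^Th-\eta\big)+o(\epsilon)\in\mathcal C.$$

Because $\eta$ is an inner normal, $\langle\nabla g(\bar z)\eta,h\rangle\ge1$. Hence $\kappa\,d(\nabla g(\bar z)\eta,\mathcal N_X(\bar z))\ge1$. This inequality passes to all unit vectors of $\Lambda$, so $\kappa\ge\kappa^0$. □

**Remark 3.4.** (i) *Comparison with metric regularity.* By Lemma 2.2, $\kappa^0$ is at most the modulus of metric regularity. For $\mathcal C=\Gamma^m$, $\bar w=0$ and the identity chart,

$$\Lambda=\{(u,v):v\ge0,\ u_i\ge0\text{ whenever }v_i>0\}.$$

Take $g(z)=(z,Mz)$ and $X=\mathbb R^m$. Then $\kappa^0<\infty$ means that $M^T$ is strictly semimonotone, as is every matrix with positive entries. Metric regularity requires a P-matrix [8]. Thus Theorem 3.3(ii) is a quantitative, nonsquare and conic relative of Cottle's characterization of completely-Q matrices [5].

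(ii) *Comparison with Clarke-type conditions.* The system

$$0\le z_1\perp z_2\ge0,\qquad0\le z_3\perp z_1+z_2-z_3\ge0$$

is metrically regular at $0$, since its abnormal multipliers satisfy $u_1=v_1=-u_2=-v_2$. However, the generalized Jacobian of its min-residual contains a matrix with two equal rows, so the full rank condition fails.

(iii) *Some structure is necessary.* The following illustration uses only standard topology. Let $h:\mathbb R^4\to\mathbb R^3$ be the norm-preserving cone over the Hopf map. Let $W:\mathbb R^5\to\mathbb R^5$ double the polar angle in the first two coordinates. Both are open at a linear rate, so $T=(h\times\mathrm{id})\circ W$ is metrically regular.

The restriction of $T$ to $S^4$ represents twice the generator of $\pi_4(S^3)=\mathbb Z/2$ [10]. It therefore extends to a continuous map $\tilde T:\mathcal B\to S^3$. Replacing $T(z)$ by $\epsilon\tilde T(z/\epsilon)$ on $\epsilon\mathcal B$ changes $T$ by at most $2\epsilon$ and removes its only zero. So the system $(z,0)\in\operatorname{gph}T$ is metrically regular but not stable.

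## 4 Stability of SMOPCC

Write $g_Q=(G_Q,H_Q)$. Let $\mathbb P^0$ be the set of probability measures $Q$ for which $f_Q$ and $g_Q$ are finite and continuous on $Z$. Let $\mathbb P^1$ be the set of those for which they are $C^1$ near $Z$. Throughout, $P\in\mathbb P^1$.

### 4.1 Feasible sets and optimal values

Let $\mathcal F(Q)$ be the feasible set under $Q$, and let $\vartheta(Q)$ be the set of Pareto optimal values. Put

$$\mathbf D_c(Q,P):=\max_{z\in Z}\|g_Q(z)-g_P(z)\|.$$

This is at most $\sqrt{2m}\,\mathbf D_o(Q,P)$, where $\mathbf D_o$ is the distance of [13]. For $z\in\mathcal F(P)$ let

$$\kappa(z):=\sup\{\|\eta\|:\eta\in-\mathcal N_{\Gamma^m}(g_P(z)),\ d(\nabla g_P(z)\eta,\mathcal N_Z(z))\le1\}.$$

The vectors $\eta=(u,v)$ here are those that satisfy the sign conditions of M-stationarity. Finiteness of $\kappa(z)$ is the *no nonzero abnormal multiplier constraint qualification* (NNAMCQ). The number $\kappa(z)$ is the modulus of metric regularity of the constraints at $z$ [16, 9.43 and 9.44]. In particular, it is upper semi-continuous on $\mathcal F(P)$.

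**Theorem 4.1.** *Suppose that $\mathcal F(P)\neq\emptyset$ and that NNAMCQ holds at each of its points. Let $\kappa>\bar\kappa:=\max_{z\in\mathcal F(P)}\kappa(z)$. Then there are a neighborhood $V$ of $\mathcal F(P)$ and $\delta>0$ such that the following hold for all $Q\in\mathbb P^0$ with $\mathbf D_c(Q,P)\le\delta$.*

(i) *For all $z\in Z\cap V$,*

$$d(z,\mathcal F(Q))\le\kappa\big(d(g_Q(z),\Gamma^m)+\operatorname{osc}(g_Q-g_P)\big),$$

*where $\operatorname{osc}e:=\max_{z',z''\in Z}\|e(z')-e(z'')\|$.*

(ii) *$\mathcal F(Q)\ne\emptyset$ and $\mathbb H(\mathcal F(Q),\mathcal F(P))\le\kappa\,\mathbf D_c(Q,P)$.*

(iii) *If $\ell$ is a Lipschitz constant of $f_P$ on $Z$, then*

$$\mathbb H\big(\vartheta(Q)+\mathbb R^s_+,\vartheta(P)+\mathbb R^s_+\big)\le\max_Z\|f_Q-f_P\|+\ell\kappa\,\mathbf D_c(Q,P).$$

*Proof.* Fix $\bar z\in\mathcal F(P)$ and put $e=g_Q-g_P$. Theorem 3.3(i), with $X=Z$ and $E=\mathbb R^{2m}$, applies to each chart in (C1). The bases of these charts cover $\Gamma^m$ near $g_P(\bar z)$. Hence

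$$d(z,\mathcal F(Q))\le\kappa\max_{z'\in Z}\|g_P(z)+e(z')-w^0\|\tag{4.1}$$

whenever $z\in Z$ is near $\bar z$, $w^0\in\Gamma^m$ is near $g_P(\bar z)$, and $\mathbf D_c(Q,P)$ is small. If the right-hand side is zero, the inequality is trivial.

Taking for $w^0$ a point of $\Gamma^m$ nearest to $g_Q(z)$ gives (i) near $\bar z$. For $z\in\mathcal F(P)$, taking $w^0=g_P(z)$ gives $d(z,\mathcal F(Q))\le\kappa\mathbf D_c(Q,P)$. A finite cover of $\mathcal F(P)$ makes both estimates uniform.

By the compactness of $Z$, we have $\mathcal F(Q)\subset V$ once $\delta$ is small. For $z\in\mathcal F(Q)$, part (i) applied to the measure $P$ gives

$$d(z,\mathcal F(P))\le\kappa\, d(g_P(z),\Gamma^m)\le\kappa\mathbf D_c(Q,P).$$

This proves (ii). Finally, $\vartheta(Q)+\mathbb R^s_+=f_Q(\mathcal F(Q))+\mathbb R^s_+$ by compactness, so (iii) follows from (ii). □

**Remark 4.2.** (i) When $g_Q-g_P$ is constant, assertion (i) is the inequality that defines metric regularity. So if the measures $Q$ realize all small constant shifts, it fails for every $\kappa<\bar\kappa$.

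(ii) The oscillation term cannot be dropped. Let $Z=[-1,1]$, $f\equiv0$, $H\equiv1$ and $G(z,\xi)=z-\xi_1\sin(\xi_2z)$. Let $P$ be the standard normal law on $\mathbb R^2$. Then $G_P(z)=z$, and Theorem 4.1 applies.

The point masses $Q_k$ at $(1/k,k)$ satisfy $\mathbf D_c(Q_k,P)\le1/k$ and $\mathcal F(Q_k)=\{0\}$, while $G_{Q_k}(z)\sim k^2z^3/6$ near $0$. Thus neither of the uniform error bounds in [13, Assumptions 3.1 and 3.2] holds, even in this simple case.

### 4.2 Stationary points

Fix a multiplier bound $R>0$, and let $\mathcal W=Z\times\Delta\times\{(u,v):\|(u,v)\|\le R\}$. For $Q\in\mathbb P^1$, denote by $\mathcal S_M(Q)$ and $\mathcal S_S(Q)$ the sets of M- and S-stationary tuples in $\mathcal W$. As in [13, Remark 3.7], let

$$\mathbf D_s(Q,P):=\max_{\chi\in\mathcal W}\|\Phi_Q(\chi)-\Phi_P(\chi)\|.$$

**Theorem 4.3.** *Let $\chi^*=(z^*,\tau^*,u^*,v^*)\in\mathcal S_M(P)$ with $\|(u^*,v^*)\|<R$. Assume:*

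(a) *$Z$ is $C^2$-cone reducible at $z^*$;*

(b) *the gradients of $f_P$, $G_P$ and $H_P$ are Lipschitz near $z^*$;*

(c) *for every $J\in\partial\Phi_P(\chi^*)$, the mapping $\chi\mapsto\Phi_P(\chi^*)+J(\chi-\chi^*)+\mathcal R(\chi)$ is metrically regular at $\chi^*$ for $0$ with modulus less than $\kappa$.*

*Then there is $\delta>0$ such that, for all $Q\in\mathbb P^1$ with $\mathbf D_s(Q,P)\le\delta$, the set $\mathcal S_S(Q)$ is nonempty and*

$$d(\chi^*,\mathcal S_S(Q))\le\kappa\,\mathbf D_s(Q,P).\tag{4.2}$$

*Proof.* Put $X=\mathbb R^n\times\Delta\times\mathbb R^{2m}$, $g(\chi)=(z,u,v,\Phi_P(\chi))$ and

$$\mathcal C=\{(z,u,v,y,a,b):(z,y)\in\mathcal G_Z,\ (a_i,b_i,u_i,v_i)\in\mathcal M\text{ for all }i\}.$$

M-stationarity means that $\chi\in X$ and $g(\chi)\in\mathcal C$. Let $\bar w=g(\chi^*)$, and let $E$ be the subspace of the coordinates $(y,a,b)$.

The variables $(z,u,v)$ are free in $X$, so Lemma 2.2 applies to each linearization in (c). Hence (2.2) holds at $\chi^*$ for all $J\in\partial g(\chi^*)$ and all nonzero $\eta\in-\mathcal N_{\mathcal C}(\bar w)$.

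We now replace the $i$th factor $\mathcal M$ by a subset $\mathcal M_i$ that has a chart. Let $(\bar a,\bar b,\bar u,\bar v)$ be the corresponding block of $\bar w$. Up to the symmetry $(a,u)\leftrightarrow(b,v)$, one of three cases occurs.

1. Either $\bar a>0$, or $\bar a=\bar b=\bar u=0$ and $\bar v\le0$. Take $\mathcal M_i=\{a\ge0,\ b=u=0\}$.
2. $\bar u>0$ and $\bar v>0$. Take $\mathcal M_i=\{a=b=0,\ u\ge0,\ v\ge0\}$.
3. $\bar a=\bar b=\bar u=0$ and $\bar v>0$. Take $\mathcal M_i=\{(a,u)\in\Gamma,\ b=0,\ v\ge0\}$.

The first two sets are convex. The third is a model set, with the reference point in its base.

Unless the reference block is zero, $\mathcal M_i$ coincides with $\mathcal M$ near it. If the block is zero, we are in case 1. The normal cone of $\mathcal M_i$ is then constant along the line $\{(0,0,0,v)\}$, and $\mathcal M_i$ coincides with $\mathcal M$ near each point of that line with $v<0$. Letting $v\uparrow0$ gives $\mathcal N_{\mathcal M_i}(0)\subset\mathcal N_{\mathcal M}(0)$.

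Let $\mathcal C'\subset\mathcal C$ be the resulting product set. It has a chart at $\bar w$ by (C2), and $\mathcal N_{\mathcal C'}(\bar w)\subset\mathcal N_{\mathcal C}(\bar w)$. By Theorem 3.3(i), the system with target $\mathcal C'$ is $\kappa$-stable.

Let $\iota\in E$ have entry $1$ in the coordinate $a_i$ for each index in case 1, entry $1$ in the coordinate $b_i$ for each index in its mirror case, and zeros elsewhere. For small $\theta>0$ define

$$e(\chi):=\big(0,0,0,(\Phi_Q-\Phi_P)(\Pi_Z(z),\tau,u,v)\big)-\theta\iota.$$

Near $\chi^*$ in $X$, this map is continuous, takes values in $E$, and has norm at most $\epsilon:=\mathbf D_s(Q,P)+\theta\sqrt m$. For small $\delta$ and $\theta$, stability gives $\chi\in X$ with

$$g(\chi)+e(\chi)\in\mathcal C',\qquad\|\chi-\chi^*\|\le\kappa\epsilon,\qquad\|(u,v)\|\le R.$$

Here $z\in Z$, so $\Pi_Z(z)=z$ and the gradient inclusion holds for $Q$. In case 1 we have $G_{Q,i}(z)\ge\theta>0$ and $H_{Q,i}(z)=u_i=0$. In cases 2 and 3, both multipliers are nonnegative. Therefore $\chi\in\mathcal S_S(Q)$. Letting $\theta\to0$ proves (4.2). □

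**Remark 4.4.** (i) If $f_P$, $G_P$ and $H_P$ are $C^2$ near $z^*$, then (c) says exactly that $\Upsilon_P$ is metrically regular with modulus less than $\kappa$, because linearization preserves the modulus. Conditions on all linearizations, as in (c), appear in [3]. Hypotheses (a) and (b) are not made in [13], but (b) concerns only the expectations under $P$.

(ii) Taking $Q=P$ shows that $\chi^*$ is a limit of S-stationary tuples. It need not be S-stationary itself. Let $Z=[-1,1]^2$, $G=z_1$, $H=z_2$ and $f=(z_1-z_2,-z_1-z_2)$. The tuple with $z=0$, $\tau=(\frac12,\frac12)$, $u=0$ and $v=-1$ satisfies (a)–(c) for some $\kappa$ and is not S-stationary.

## 5 Empirical Probability Measure

Let $P^N$ be the empirical measure of an independent sample $\xi^1,\dots,\xi^N$ from $P$. We use the sampling assumption of [13], imposed on a compact neighborhood $Z'$ of $Z$.

**Assumption 5.1.** The function $f(z,\cdot)$ is integrable for $z\in Z'$, and every component $\phi$ of $G$, $H$, $\nabla f$, $\nabla G$ and $\nabla H$ has the following properties:

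(a) for each $z\in Z'$, $\phi(z,\xi)$ has a finite moment generating function near zero;

(b) $|\phi(z,\xi)-\phi(z',\xi)|\le\ell(\xi)\|z-z'\|^\gamma$ on $Z'$, where $\gamma>0$ and $\ell(\xi)$ has a finite moment generating function near zero.

By dominated convergence, gradients then commute with $\mathbb E_P$. The uniform exponential law of large numbers [18, Theorem 5.1] applies to each $\phi$. A union bound gives, for every $\epsilon>0$, constants $C(\epsilon),\beta(\epsilon)>0$ such that

$$\operatorname{Prob}\{\mathbf D_s(P^N,P)>\epsilon\}\le C(\epsilon)e^{-N\beta(\epsilon)}.\tag{5.1}$$

**Theorem 5.2.** *Let Assumption 5.1 hold.*

(i) *Under the hypotheses of Theorem 4.3, for $0<\epsilon\le\delta$, we have $d(\chi^*,\mathcal S_S(P^N))\le\kappa\epsilon$ with probability at least $1-C(\epsilon)e^{-N\beta(\epsilon)}$.*

(ii) *Suppose that $\mathcal S_M(P)$ is nonempty and that each of its points satisfies the hypotheses of Theorem 4.3 for some $\kappa$. Then for every $\epsilon>0$ there are $C,\beta>0$ such that, with probability at least $1-Ce^{-N\beta}$,*

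$$\mathbb H\big(\mathcal S_M(P^N),\mathcal S_M(P)\big)\le\epsilon\quad\text{and}\quad\mathbb H\big(\mathcal S_S(P^N),\mathcal S_M(P)\big)\le\epsilon.$$

*Proof.* Part (i) follows from (4.2) and (5.1).

For (ii), choose a finite $\epsilon/2$-net of the compact set $\mathcal S_M(P)$, and apply Theorem 4.3 at each of its points. For small $\mathbf D_s(Q,P)$, every point of $\mathcal S_M(P)$ is then within $\epsilon$ of $\mathcal S_S(Q)$.

Conversely, suppose that $\mathbf D_s(Q_j,P)\to0$ and $\chi_j\in\mathcal S_M(Q_j)$. Every cluster point of $(\chi_j)$ belongs to $\mathcal S_M(P)$, because $\mathcal G_Z$ and $\mathcal M$ are closed. Since $\mathcal W$ is compact, $\mathcal S_M(Q)$ lies within $\epsilon$ of $\mathcal S_M(P)$ for small $\mathbf D_s(Q,P)$.

The inclusion $\mathcal S_S(Q)\subset\mathcal S_M(Q)$ and (5.1) complete the proof. □

Theorem 4.2 of [13] shows that stationary points of the SAA problem are close to true ones. Theorem 5.2 adds that they exist and that no regular true stationary point is missed.

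Perturbation theorems based on small Lipschitz constants cannot give this under Assumption 5.1. For example, let $\xi$ be standard normal and let the objective contain the term $|z_1-\xi|^{3/2}$. This term satisfies the assumption and has a smooth expectation. The gradient of its sample average, however, fails to be Lipschitz at every sample point.
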